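# Tight bounds under ETH on the cost of accuracy in counting contingency tables with a fixed number of rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the cost of approximately counting contingency tables depends on the relative error $\varepsilon$. For any fixed number $m\ge2$ of rows, we give a deterministic algorithm whose running time is $2^{O(\sqrt{\log(1/\varepsilon)})}$ times a polynomial in the input size $L$. The bounds for earlier schemes, beginning with that of Dyer and Greenhill for two rows, contain a power of $1/\varepsilon$. Under the Exponential Time Hypothesis (ETH) our exponent is optimal up to a constant factor, and the accuracy obtainable in polynomial time is $\Theta(\log^2L)$ bits. For two rows we also prove an unconditional lower bound on the size of piecewise polynomial approximations to the counting function, which is sharp up to factors polynomial in $L$ and $\log(1/\varepsilon)$. The algorithm and the conditional lower bound extend to the volume of a knapsack polytope.

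## 1 Introduction

Given $m$ row sums and $n$ column sums with common total $N$, a *contingency table* is a nonnegative integer matrix having these sums. Counting such tables is a basic problem in the statistical testing of independence and in enumerative combinatorics (see [8]). Here $m$ is fixed, and the size of an instance is measured by $L=n+\lceil\log N\rceil$, which is polynomially related to the length of its binary encoding. All logarithms are to base 2.

An *$\varepsilon$-approximation* to $Z>0$ is a number $\widetilde Z$ with $|\widetilde Z-Z|\le\varepsilon Z$. We always write $\varepsilon=2^{-\ell}$, with $\ell$ a positive integer, and speak of $\ell$ *bits of accuracy*. A *scheme* is an algorithm which computes an $\varepsilon$-approximation for any requested $\varepsilon$. A running time polynomial in $L$ and $1/\varepsilon$ guarantees only $O(\log L)$ bits of accuracy in polynomial time. At the other extreme, Dyer, Kannan and Mount [12] showed that exact counting is $\#P$-complete already for $m=2$.

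In [11], Dyer and Greenhill proved that a heat-bath chain on two-rowed tables mixes rapidly, and so obtained a randomised scheme which is polynomial in $L$ and $1/\varepsilon$. They also gave an exact algorithm using $O(nN^2)$ operations. Randomised schemes for every fixed $m$ were found by Cryan and Dyer [5] and by Dyer [9], and the rapid mixing result was extended to fixed $m$ in [6]. Gopalan, Klivans and Meka [14] gave a deterministic scheme with running time $(n^{O(m)}\varepsilon^{-1}\log N)^m$, and Alon and Halman [2] gave a faster one for two rows. A recent preprint [20] gives a fully polynomial randomised scheme with $m$ as part of the input. To our knowledge, every published bound which is polynomial in $L$ and valid for all margins contains a positive power of $1/\varepsilon$, even when $m=2$.

In this paper we ask how far the counting results of [11] can be improved. We give, for each fixed $m$, a deterministic scheme with running time
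$$2^{O(\sqrt{\ell})}\,L^{O(1)}.$$
For two rows it uses $O(n^3\ell\,2^{\sqrt\ell})$ arithmetic operations. This dependence on $\varepsilon$ is smaller than every positive power of $1/\varepsilon$. We then show that, under ETH, no deterministic scheme runs in time $2^{o(\sqrt\ell)}L^{O(1)}$, for any fixed $m\ge2$. Thus $C\log^2L$ bits of accuracy can be computed in polynomial time for every constant $C$. Under ETH, $\omega(\log^2L)$ bits cannot.

The square root also arises without any complexity assumption. Regard the number of two-rowed tables as a function of the first row sum, and approximate it to relative error $\varepsilon$ by a piecewise polynomial. We show that $2^{\sqrt{2\ell}}$ coefficients always suffice and are sometimes necessary, up to factors polynomial in $L$ and $\ell$.

The algorithm rests on a bound for the $k$th differences of the counting function, in which each of $k$ large columns absorbs one difference. This bound holds for all margins. It implies that expanding to order $k$, on a grid of relative spacing about $2^{-k}$, causes a relative error of only $2^{-k^2}$.

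Several ingredients have precedents. Large and small columns are treated separately in [5], and dynamic programming on a rounded instance is used in [9]. Storing moments for each grid cell is the idea behind the fast multipole method [15]. Balancing enumeration against dynamic programming gives a square root in the exponent of the exact Partition algorithm of Stearns and Hunt [21]. Our conditional lower bound is a quantitative form of the hardness arguments in [10, 12]; the new point is that it is attained.

Section 2 reviews finite differences and the hardness assumption. Section 3 gives notation and shows that the number of tables is stable under small changes of the margins. The scheme is described and analysed in Section 4, and the two lower bounds are proved in Section 5. Section 6 treats knapsack volumes.

## 2 A review of finite differences and Subset Sum

Let $u_1,\dots,u_d$ be the unit vectors of $\mathbb Z^d$. For $f:\mathbb Z^d\to\mathbb R$ put $\nabla_if(x)=f(x)-f(x-u_i)$. For $\alpha,e\in\mathbb N_0^d$ write
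$$|\alpha|=\sum_i\alpha_i,\qquad \nabla^\alpha=\prod_i\nabla_i^{\alpha_i},\qquad \binom e\alpha=\prod_i\binom{e_i}{\alpha_i}.$$
Inequalities between vectors are coordinatewise. We need Newton's formula with a remainder.

**Lemma 2.1** *For $x\in\mathbb Z^d$, $e\in\mathbb N_0^d$ and $k\ge1$,*
$$\Bigl|f(x)-\sum_{|\alpha|<k}(-1)^{|\alpha|}\binom e\alpha\nabla^\alpha f(x+e)\Bigr|\le\sum_{|\alpha|=k,\ \alpha\le e}\binom e\alpha\max_{\alpha\le v\le e}|\nabla^\alpha f(x+v)|.$$

**Proof.** Let $D_1,\dots,D_{|e|}$ be a list containing each $\nabla_i$ exactly $e_i$ times. The *type* of a set of positions in this list is the vector recording how often each $\nabla_i$ occurs there. There are $\binom e\alpha$ sets of type $\alpha$.

Since $1-\nabla_i$ is a shift, $f(x)$ is the value of $\prod_t(1-D_t)f$ at $x+e$. Expand the product as a sum over sets of positions. The sets of size less than $k$ give the sum on the left of the statement. Group the other sets according to the set $T$ of their $k$ smallest elements. Such a group contributes
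$$(-1)^k\prod_{t\in T}D_t\prod_{t>\max T}(1-D_t)\,f(x+e)=(-1)^k\nabla^\alpha f(x+v),$$
where $\alpha$ is the type of $T$ and $v$ is the type of $\{1,\dots,\max T\}$. Clearly $\alpha\le v\le e$. □

An instance of *Subset Sum* consists of positive integers $c_1,\dots,c_p$ and $t$. It asks whether $c(S)=\sum_{j\in S}c_j$ equals $t$ for some set $S$.

ETH asserts that, for some $\gamma_0>0$, 3-SAT on $\nu$ variables cannot be decided deterministically in time $O(2^{\gamma_0\nu})$. By the sparsification lemma [18], one may equivalently let $\nu$ count variables and clauses together. The standard reduction [4, Section 34.5.5] then produces a Subset Sum instance with $2\nu$ items, in which all numbers have at most $\nu$ decimal digits. This gives the following known fact.

**Theorem 2.1** *If ETH holds, there is $\gamma>0$ such that no deterministic algorithm decides Subset Sum in time $O(2^{\gamma p})$ on instances with $p$ items and all numbers at most $4^p$.*

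If ETH is assumed for randomised algorithms, then the ETH lower bounds below also hold for randomised schemes, by taking medians of repeated runs.

## 3 Contingency tables

Let $m,n\ge2$, and let $r=(r_1,\dots,r_m)$ and $s=(s_1,\dots,s_n)$ be vectors of positive integers, each summing to $N$. Write $\Sigma_{r,s}$ for the set of tables with these margins, and put $Z(r,s)=|\Sigma_{r,s}|$. In intermediate calculations margins may be zero, and $Z$ is zero if some margin is negative or not an integer. Implied constants may depend on $m$.

For two rows, put $F_s(x)=Z((x,N-x),s)$ and $a_j=s_j+1$. A table is determined by its first row, so
$$\sum_xF_s(x)z^x=(1-z)^{-n}\prod_{j=1}^n(1-z^{a_j}).\tag{1}$$
Writing $a(S)=\sum_{j\in S}a_j$, we obtain
$$F_s(x)=\sum_{S:\ a(S)\le x}(-1)^{|S|}\binom{x-a(S)+n-1}{n-1}.\tag{2}$$

For more rows, exact counting is also singly exponential in $n$. We recall the recursion over binary digits, which is analysed in detail by DeSalvo [7].

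**Lemma 3.1** *For fixed $m$, the number $Z(r,s)$ can be computed in time $2^{O(n)}L^{O(1)}$.*

**Proof.** Each table is uniquely $B+2X$, with $B$ a 0-1 matrix and $X$ a nonnegative integer matrix. If $r_B,s_B$ denote the margins of $B$, then
$$Z(r,s)=\sum_BZ\bigl((r-r_B)/2,\ (s-s_B)/2\bigr).$$
At depth $t$ of this recursion, the $i$th row sum lies in $[r_i2^{-t}-n,\ r_i2^{-t}]$ and the $j$th column sum lies in $[s_j2^{-t}-m,\ s_j2^{-t}]$. So each depth has at most $(n+1)^m(m+1)^n$ subproblems, with $2^{mn}$ terms each. At depth $1+\lfloor\log N\rfloor$ only zero margins remain. □

The natural scale of the $(i,j)$ entry will be
$$w_{ij}=\min\{r_i/n,\ s_j/m\}.$$

**Lemma 3.2** *The proportion of tables $X\in\Sigma_{r,s}$ with $X_{ij}=0$ is at most $4/w_{ij}$.*

**Proof.** Let $Z_t$ count the tables with $X_{ij}=t$, and suppose that $0\le t<\min\{r_i,s_j\}$. For such a table, and for $i'\ne i$ and $j'\ne j$, consider the move which adds 1 at $(i,j)$ and $(i',j')$ and subtracts 1 at $(i,j')$ and $(i',j)$. Give this move weight $X_{ij'}X_{i'j}$, which is zero if the move is illegal.

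The total weight leaving $X$ is $(r_i-t)(s_j-t)$. The total weight entering a table $Y$ with $Y_{ij}=t+1$ is at most
$$\sum_{i'\ne i,\ j'\ne j}(Y_{ij'}+1)(Y_{i'j}+1)=(r_i-t+n-2)(s_j-t+m-2).$$
Hence
$$Z_{t+1}\ge\frac{r_i-t}{r_i-t+n-2}\cdot\frac{s_j-t}{s_j-t+m-2}\,Z_t.$$
For $0\le t\le w_{ij}/2$, multiplying these inequalities gives
$$Z_t\ge Z_0\prod_{h=1}^{n-2}\Bigl(1-\frac t{r_i+h}\Bigr)\prod_{h=1}^{m-2}\Bigl(1-\frac t{s_j+h}\Bigr)\ge Z_0\Bigl(1-\frac{2t}{w_{ij}}\Bigr).$$
Summing over $t$, we find that $Z(r,s)\ge Z_0\int_0^{w_{ij}/2}(1-2t/w_{ij})\,dt=Z_0w_{ij}/4$. □

**Lemma 3.3** *Let $A$ be a nonnegative integer $m\times n$ matrix with margins $r',s'$. Suppose that $w_{ij}\ge8$ whenever $A_{ij}>0$. Then*
$$Z(r+r',s+s')\le2^{\,8\sum_{i,j}A_{ij}/w_{ij}}\,Z(r,s).$$

**Proof.** Add the units of $A$ to the margins one at a time. When a unit at $(i,j)$ is added, the old tables are in bijection with the new tables having $X_{ij}>0$. Increasing the margins cannot decrease $w_{ij}$, so Lemma 3.2 shows that the count grows by a factor of at most $(1-4/w_{ij})^{-1}$. This is at most $2^{8/w_{ij}}$, because $4^{-x}\le1-x$ for $0\le x\le1/2$. □

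## 4 A new approximation scheme

Order the rows and columns so that $r_m$ is a largest row sum and $s_1\ge\dots\ge s_n$. Put $d=m-1$, $\rho=(r_1,\dots,r_d)$ and $Z=Z(r,s)$. Column $j$ of a table is determined by its first $d$ entries, which form a point of
$$\Delta_j=\{x\in\mathbb N_0^d:|x|\le s_j\}.$$
Let $\chi_j$ be the indicator function of $\Delta_j$.

Given $k$ with $2\le k\le n-1$, call the first $k+1$ columns the *head* and the remaining columns the *tail*. The convolution $f=\chi_1*\dots*\chi_{k+1}$ counts heads by their first $d$ row sums. A tail is an element $y=(y_{k+2},\dots,y_n)$ of $\Delta_{k+2}\times\dots\times\Delta_n$. Writing $\bar y=\sum_jy_j$, we have
$$Z=\sum_yf(\rho-\bar y).\tag{3}$$

The scheme rounds the tail to a grid and uses Newton's formula to correct for the rounding.

(i) Let $k=\max\{2,\lceil\sqrt\ell\,\rceil\}$. If $n\le k+1$, compute $Z$ exactly and stop.

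(ii) Put $M=64d\,2^k$. For $1\le i\le d$, put $w_i=w_{i,k+1}$ and $\delta_i=1+\lfloor w_i/(nM)\rfloor$.

(iii) For a tail $y$ with entries $y_{ij}$, define $q(y),e(y)\in\mathbb N_0^d$ by
$$q_i(y)=\sum_{j>k+1}\lfloor y_{ij}/\delta_i\rfloor,\qquad e_i(y)=\sum_{j>k+1}(y_{ij}\bmod\delta_i).$$
Define the moments $\mu(q,\alpha)=\sum_{y:\,q(y)=q}\binom{e(y)}\alpha$.

(iv) Writing $\delta q=(\delta_1q_1,\dots,\delta_dq_d)$, return
$$\widetilde Z=\sum_q\sum_{|\alpha|<k}(-1)^{|\alpha|}\mu(q,\alpha)\,\nabla^\alpha f(\rho-\delta q).\tag{4}$$

The following lemma is the main step of the analysis. It holds for any $k$ with $2\le k\le n-1$. An empty maximum is taken to be zero.

**Lemma 4.1** *Let $i_2,\dots,i_{k+1}\in\{1,\dots,d\}$ and $\alpha=u_{i_2}+\dots+u_{i_{k+1}}$. Suppose that $V\in\mathbb N_0^d$ satisfies $\sum_iV_i/w_{i1}\le1/8$. Then*
$$\sum_y\ \max_{\alpha\le v\le V}|\nabla^\alpha f(\rho-\bar y+v)|\ \le\ 2Z\prod_{j=2}^{k+1}\frac{64}{w_{i_j,j}}.$$

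**Proof.** We first enlarge the margins. Let $E_{ij}$ denote the matrix units, put $T_j=\lfloor w_{i_j,j}/16\rfloor$, and let
$$A=\sum_{i=1}^dV_iE_{i1}+\sum_{j=2}^{k+1}T_j\,(E_{i_j,1}+E_{mj}).$$
By the ordering of the rows and columns, both $w_{i_j,1}$ and $w_{mj}$ are at least $w_{i_j,j}$. So $A$ satisfies the hypothesis of Lemma 3.3, and $\sum A_{ij}/w_{ij}\le(k+1)/8$. Let $r',s'$ be the margins of $A$, and let $Z'(y)$ count the tables in $\Sigma_{r+r',s+s'}$ with tail $y$. Then
$$\sum_yZ'(y)\le2^{k+1}Z.\tag{5}$$

Next we express $\nabla^\alpha f$ in terms of heads with zero entries. We have
$$\nabla_i\chi_j(x)=\mathbf 1[x\in\Delta_j,\ x_i=0]-\mathbf 1[x-u_i\in\Delta_j,\ |x-u_i|=s_j].$$
The first term describes a column with a zero in row $i$. The second describes, after a shift, a column with a zero in row $m$.

For $J\subseteq\{2,\dots,k+1\}$, mark one cell in each column $j=2,\dots,k+1$: the cell $(m,j)$ if $j\in J$, and the cell $(i_j,j)$ otherwise. Let $g_J(x)$ count the heads which vanish on all marked cells and whose first $d$ row sums are $x$. Expanding
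$$\nabla^\alpha f=\chi_1*\nabla_{i_2}\chi_2*\dots*\nabla_{i_{k+1}}\chi_{k+1}$$
gives
$$\nabla^\alpha f(x)=\sum_J(-1)^{|J|}g_J(x-\alpha_J),\qquad\alpha_J=\sum_{j\in J}u_{i_j}\le\alpha.\tag{6}$$

We claim that, for every $J$, every tail $y$ and every $v'$ with $0\le v'\le V$,
$$g_J(\rho-\bar y+v')\prod_{j=2}^{k+1}(T_j+1)\le Z'(y).\tag{7}$$
Take a head counted on the left, append $y$, and choose integers $t_j$ with $0\le t_j\le T_j$. Add the vector $(V-v',|v'|)$ to column 1. For each $j$, take the unique $2\times2$ table on rows $i_j,m$ and columns $1,j$ which has all four margins equal to $T_j$ and entry $t_j$ in the marked cell, and add it too.

The resulting matrix is nonnegative and has column sums $s+s'$. Its first $d$ row sums agree with $r+r'$, and therefore so does the last. Hence it is counted by $Z'(y)$. Its marked cells contain the numbers $t_j$, and from these we can recover the original head. The map is thus injective, which proves (7).

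If $\alpha\le v\le V$, then (7) applies with $v'=v-\alpha_J$ to each of the $2^k$ terms of (6). Since $T_j+1>w_{i_j,j}/16$, we obtain
$$|\nabla^\alpha f(\rho-\bar y+v)|\le2^kZ'(y)\prod_{j=2}^{k+1}\frac{16}{w_{i_j,j}}.$$
The right side does not depend on $v$. Summing over $y$ and using (5) completes the proof. □

**Theorem 4.1** *For each fixed $m\ge2$, the scheme computes an $\varepsilon$-approximation to $|\Sigma_{r,s}|$ deterministically in time $2^{O(\sqrt\ell)}L^{O(1)}$. For $m=2$ it can be implemented with $O(n^3\ell\,2^{\sqrt\ell})$ arithmetic operations on integers of $O(n\log N)$ bits.*

**Proof.** If the scheme stops at step (i), use Lemma 3.1, or (2) when $m=2$. Assume from now on that $n>k+1$.

*Accuracy.* Put $V_i=n(\delta_i-1)$. Then $e(y)\le V$ for every tail, and $V_i\le w_i/M$. In particular $\sum_iV_i/w_{i1}\le d/M\le1/8$.

Apply Lemma 2.1 to each term of (3), with $x=\rho-\bar y$ and $e=e(y)$. Since $x+e=\rho-\delta q(y)$, the main terms add up to $\widetilde Z$. We bound the remainders by Lemma 4.1, noting that $w_{ij}\ge w_i$ for $j\le k+1$. This gives
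$$|Z-\widetilde Z|\le2Z\sum_{|\alpha|=k}\prod_{i=1}^d\frac1{\alpha_i!}\Bigl(\frac{64V_i}{w_i}\Bigr)^{\alpha_i}\le\frac{2Z}{k!}\Bigl(\frac{64d}M\Bigr)^k\le2^{-k^2}Z\le\varepsilon Z.$$

*Running time.* If $\delta_iq_i>r_i$ for some $i$, then $\nabla^\alpha f(\rho-\delta q)=0$. If $\delta_iq_i>ns_{k+1}$, then $\mu(q,\alpha)=0$. Since $\min\{r_i,ns_{k+1}\}\le mnw_i$ and $\delta_i>w_i/(nM)$, we may restrict (4) to
$$0\le q_i<mn^2M\qquad(1\le i\le d).\tag{8}$$
So only $(n2^k)^{O(1)}$ values of $f$ are needed. Each is a count of tables with $k+1$ columns, and costs $2^{O(k)}L^{O(1)}$ by Lemma 3.1.

The moment $\mu(q,\alpha)$ is the coefficient of $\xi^q\tau^\alpha$ in $\prod_{j>k+1}G_j$, where
$$G_j(\xi,\tau)=\sum_{x\in\Delta_j}\prod_{i=1}^d\xi_i^{\lfloor x_i/\delta_i\rfloor}(1+\tau_i)^{x_i\bmod\delta_i}.$$
We multiply these polynomials in turn, keeping only the monomials which satisfy (8) and $|\alpha|<k$. This takes $(n2^k)^{O(1)}$ operations once the coefficients of the $G_j$ are known.

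The coefficient of $\xi^q\tau^\alpha$ in $G_j$ equals the coefficient of $z^{s_j-|\delta q|}$ in
$$\frac1{1-z}\prod_{i=1}^d\ \sum_{t=0}^{\delta_i-1}\binom t{\alpha_i}z^t.$$
By Vandermonde's identity,
$$\sum_{t=0}^{\delta_i-1}\binom t{\alpha_i}z^t=\frac{z^{\alpha_i}}{(1-z)^{\alpha_i+1}}-z^{\delta_i}\sum_{h=0}^{\alpha_i}\binom{\delta_i}{\alpha_i-h}\frac{z^h}{(1-z)^{h+1}}.$$
Each required coefficient is therefore a signed sum of at most $(k+1)^d$ products of binomial coefficients, whose lower indices are less than $k+d$. All integers which occur have $O(n\log N)$ bits. This proves the bound for general $m$.

*Two rows.* Here (8) allows $O(n^22^k)$ values of $q$. With $\delta=\delta_1$ and $b_j=\lfloor s_j/\delta\rfloor$ we have
$$G_j=\frac{1-\xi^{b_j}}{1-\xi}\sum_{h\ge0}\binom\delta{h+1}\tau^h+\xi^{b_j}\sum_{h\ge0}\binom{s_j-\delta b_j+1}{h+1}\tau^h.$$
Division by $1-\xi$ amounts to taking prefix sums. Hence one truncated multiplication by $G_j$ costs $O(n^22^kk^2)$ operations.

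To evaluate $f$, apply (2) to the head. Sort its $2^{k+1}$ subset sums, and store the partial sums of the corresponding polynomials, multiplied by $k!$ to clear denominators. This costs $O(2^kk^2)$ operations, after which each value of $f$ costs $O(k)$. The total is $O(n^32^kk^2)$, as required. □

## 5 Two lower bounds

The first lower bound applies to all deterministic algorithms and assumes ETH. The second is unconditional and applies to piecewise polynomial approximations.

### 5.1 A lower bound on the running time

**Lemma 5.1** *Fix $m\ge2$. Consider a Subset Sum instance with $p\ge2$ items and all numbers at most $W$. Put $U=m(p+1)(W+1)$, and let $H\ge U$ be an integer. The instance can be decided in time polynomial in $p$ and $\log H$, given $\varepsilon$-approximations to $O(p)$ counts of $m$-rowed tables, where*
$$\ell=p\log W+O(p\log p).$$
*These tables have positive margins, at most $p+m$ columns, and table sum between $H$ and $(p+2)H$.*

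**Proof.** Put $s_j=m(p+1)c_j$ for $1\le j\le p$, and $s_{p+1}=H$. For $S\subseteq\{1,\dots,p\}$ we have $a(S)=m(p+1)c(S)+|S|$. For $1\le h\le p$ let $x_h=m(p+1)t+h$. Then $a(S)=x_h$ if and only if $c(S)=t$ and $|S|=h$. Since $x_h<H$, equation (1) gives
$$\nabla^{p+1}F_s(x_h)=(-1)^h\,\bigl|\{S:\ c(S)=t,\ |S|=h\}\bigr|.$$
So the instance is decided by the $2p+1$ values $F_s(x)$ with $|x-m(p+1)t|\le p$. For each of them, both row sums are at least $m$.

To pass to $m$ rows, let $Z^{(i)}(x,x';s)$ count the tables with column sums $s$ whose row sums are $x$, $x'$ and $i$ ones. Append a column of sum 1, and classify tables by the position of its unit entry. This gives
$$Z^{(i+1)}(x,x';(s,1))=(i+1)Z^{(i)}(x,x';s)+Z^{(i+1)}(x-1,x';s)+Z^{(i+1)}(x,x'-1;s).$$
Applying this identity $m-2$ times expresses each $F_s(x)$ through at most $3^{m-2}$ counts of $m$-rowed tables. These have positive margins and the stated sizes.

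Such a table is determined by the positions of the units in its last $m-2$ rows, together with its first-row entries outside column $p+1$. Each count is therefore at most $\Gamma=(2p+2m)^mU^p$. If $\ell=\lceil\log\Gamma\rceil+2$, then rounding an $\varepsilon$-approximation to the nearest integer gives the exact count. □

**Theorem 5.1** *Assume ETH. There is a constant $c>0$ such that the following hold for every fixed $m\ge2$.*

(i) *No deterministic scheme for counting $m$-rowed tables runs in time $O(2^{c(\sqrt\ell+L)})$. In particular, none runs in time $2^{o(\sqrt\ell)}L^{O(1)}$.*

(ii) *If $\ell(L)/\log^2L\to\infty$, then no deterministic polynomial-time algorithm counts $m$-rowed tables with $\ell(L)$ bits of accuracy on every instance of size $L$.*

**Proof.** Let $\gamma$ be as in Theorem 2.1, and apply Lemma 5.1 with $W=4^p$. The accuracy required is $(2+o(1))p^2$ bits.

For (i), take $H=U$. Then $L\le(3+o(1))p$, so $\sqrt\ell+L\le5p$ for large $p$. A scheme with $c=\gamma/6$ would contradict Theorem 2.1.

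For (ii), fix $\eta>0$ and take $\log H=\lceil2^{\eta p}\rceil$. For large $p$ we have $H\ge U$ and $2^{\eta p}\le L=O(2^{\eta p})$. Hence $\ell(L)/p^2\to\infty$, and the supposed algorithm is eventually accurate enough. It decides Subset Sum in time $2^{O(\eta p)}$, where the constant in the exponent does not depend on $\eta$. For small $\eta$ this contradicts Theorem 2.1. □

Theorem 4.1 matches both parts, since it runs in polynomial time whenever $\ell=O(\log^2L)$. We have not determined the best constant in the exponent. For two rows Theorem 4.1 gives the constant 1. By Lemma 5.1, any constant below $1/2$ would solve Subset Sum on $p$ numbers of $p$ bits exponentially faster than the $2^{p/2}$ bound of Horowitz and Sahni [17].

Lemma 5.1 also limits the exact algorithm of [11], which needs only $O(nN)$ operations when implemented with prefix sums. Under the Strong Exponential Time Hypothesis, Subset Sum cannot be solved in time $t^{1-\eta}p^{O(1)}$ for any $\eta>0$ [1]. After discarding items larger than $t$, we may take $W=t$ and $H=U$, so that $N=O(p^2t)$. Under that hypothesis, therefore, two-rowed tables cannot be counted exactly in time $N^{1-\eta}n^{O(1)}$.

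### 5.2 An extremal example for piecewise polynomial approximation

Let $m=2$. A *$(P,D)$-approximation* to $F_s$ is a function $\widetilde F$ on $\{0,\dots,N\}$ with the following two properties. First, $|\widetilde F(x)-F_s(x)|\le\varepsilon F_s(x)$ for all $x$. Second, the domain can be split into at most $P$ intervals, on each of which $\widetilde F$ is a polynomial of degree less than $D$. Such a function has at most $PD$ coefficients.

The example in part (ii) below is a discrete version of the smooth, nowhere analytic function of Fabius [13].

**Theorem 5.2**

(i) *For all column sums $s$ and all $\ell\ge1$, the function $F_s$ has a $(P,D)$-approximation with $D=\lceil\sqrt{2\ell}\,\rceil+1$ and $P=O(2^{\sqrt{2\ell}}\,n\log N)$.*

(ii) *Let $\ell\ge8$ and $n=\lfloor\sqrt{2\ell}\rfloor-2$, and let $s_j=2^j-1$ for $1\le j\le n$. Then every $(P,D)$-approximation to $F_s$ satisfies*
$$P(D+n)\ge2^{n-2}\ge2^{\sqrt{2\ell}}/32.$$

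**Proof.** Write $F=F_s$.

(i) Let $k=\lceil\sqrt{2\ell}\,\rceil+1$. If $n\le k$, then (2) is an exact representation with at most $2^k$ pieces. So suppose that $n\ge k+1$ and $s_1\ge\dots\ge s_n$. The point $0$ can form a piece by itself, and $F(x)=F(N-x)$. It therefore suffices to cover each range
$$I=\{x:\ R\le x<2R,\ x\le N/2\},\qquad R=1,2,4,\dots,$$
with $O(n2^k)$ pieces. Put
$$\omega_j=\min\{R/n,\ s_j/2\},\qquad\theta=\frac1{64}\min_{0\le h\le k}2^{h-k}\omega_{h+1}.$$
Cut $I$ into blocks of $\lfloor\theta\rfloor+1$ consecutive integers, the last possibly shorter.

On a block with right endpoint $x_0$, use the polynomial
$$\widetilde F(x)=\sum_{i<k}(-1)^i\binom{x_0-x}i\nabla^iF(x_0).$$
For $x$ in the block, apply Lemma 2.1 with $e=x_0-x\le\theta$. We have $F(x+v)=\sum_yf(x-\bar y+v)$, so the remainder is controlled by Lemma 4.1 with $r=(x,N-x)$ and $V=e$. That lemma applies because $x\le N-x$, $w_{1j}\ge\omega_j$ and $\theta\le\omega_1/64$. The relative error at $x$ is thus at most
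$$\frac2{k!}\prod_{h=1}^k\frac{64\,\theta}{\omega_{h+1}}\le\prod_{h=1}^k2^{h-k}=2^{-k(k-1)/2}\le\varepsilon.$$

It remains to merge blocks. Let $h$ attain the minimum defining $\theta$. By (1), the generating function of $\nabla^hF$ is $\prod_{j\le h}(1-z^{a_j})$ times a polynomial of degree at most $ns_{h+1}$. Hence $\nabla^hF$ is supported on $2^h$ intervals of diameter at most $ns_{h+1}$. The intersection of one such interval with $I$ has diameter at most
$$\min\{R,\ ns_{h+1}\}\le2n\omega_{h+1}=128\,n2^{k-h}\theta,$$
and so meets at most $128\,n2^{k-h}+2$ blocks. In total, $O(n2^k)$ blocks are met.

On each maximal run of the other blocks $\nabla^hF$ vanishes, so $F$ itself is a polynomial of degree less than $k$ there. Use it as a single piece. This leaves $O(n2^k)$ pieces.

(ii) Here $a_j=2^j$ and $N\ge2^n$. By (1), $\nabla^nF(x)$ is the coefficient of $z^x$ in $\prod_{j=1}^n(1-z^{2^j})$. For each $i$ with $0\le i<2^{n-2}$, its values at $4i$ and $4i+2$ are therefore $1$ and $-1$ in some order.

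Extend $\widetilde F$ by zero to the negative integers. We have $F<\prod_ja_j=2^{n(n+1)/2}$ and $n(n+3)/2\le\ell$. Hence, on $\{0,\dots,N\}$,
$$|\nabla^n\widetilde F-\nabla^nF|<2^n\,2^{-\ell}\,2^{n(n+1)/2}\le1.$$
So $\nabla^n\widetilde F$ also has opposite signs at $4i$ and $4i+2$.

These two values depend only on the window $[4i-n,\,4i+2]$. Suppose that the window lies within one piece, with polynomial $\pi$. Then $\nabla^n\pi$ is a nonzero polynomial with a root in $(4i,4i+2)$, and this can happen for fewer than $D$ values of $i$ per piece. Otherwise some piece begins in $(4i-n,\,4i+2]$, and this can happen for at most $\lceil(n+2)/4\rceil\le n$ values of $i$ per piece. Hence $2^{n-2}\le P(D+n)$. □

The example has $L=O(\sqrt\ell)$. So the constant $\sqrt2$ in part (i) cannot be lowered, even if we allow $D$ to be any fixed polynomial in $L$ and $\ell$, and allow such a polynomial as a further factor in $P$.

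## 6 An extension to knapsack volumes

For positive integers $a_1,\dots,a_n$ and $b$, let
$$K=\Bigl\{x\in[0,1]^n:\sum_ja_jx_j\le b\Bigr\},\qquad L=n+\Bigl\lceil\log\Bigl(b+\sum_ja_j\Bigr)\Bigr\rceil.$$
Dyer and Frieze [10] proved that computing $\operatorname{vol}K$ is $\#P$-hard. Deterministic schemes polynomial in $1/\varepsilon$ are given in [3, 16, 19].

**Theorem 6.1** *An $\varepsilon$-approximation to $\operatorname{vol}K$ can be computed deterministically in time $2^{\sqrt\ell}(L+\ell)^{O(1)}$. Under ETH, no deterministic scheme runs in time $2^{o(\sqrt\ell)}L^{O(1)}$.*

**Proof.** Let $\Phi(b)$ be the volume of $\{y\in\prod_j[0,a_j]:\sum_jy_j\le b\}$, so that $\Phi(b)=\operatorname{vol}K\cdot\prod_ja_j$.

For the upper bound, put $H=8n^2/\varepsilon$. Let $Z$ count the integer vectors $x$ with $0\le x_j<Ha_j$ and $\sum_jx_j\le Hb$. This is the number of two-rowed tables with column sums $(Ha_1-1,\dots,Ha_n-1,Hb)$ and first row sum $Hb$. Attaching the cube $x+[0,1)^n$ to each vector shows that
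$$\Phi(b)\le H^{-n}Z\le\Phi(b+n/H)\le(1+n/H)^n\,\Phi(b)\le(1+\varepsilon/4)\,\Phi(b).$$
An $(\varepsilon/2)$-approximation to $Z$ therefore suffices, and Theorem 4.1 provides one.

For the lower bound, take a Subset Sum instance as in Theorem 2.1. Put $n=p$ and
$$a_j=(p+1)\bigl((p+1)c_j+1\bigr),\qquad b_h=(p+1)\bigl((p+1)t+h\bigr)+1\quad(1\le h\le p).$$
With $\psi(x)=\max\{x,0\}^p$, inclusion–exclusion gives
$$p!\,\Phi(b)=\sum_S(-1)^{|S|}\psi(b-a(S)).$$
For integer $b$ this is an integer of size at most $p!\prod_ja_j=2^{O(p^2)}$, so $O(p^2)$ bits of accuracy determine it exactly.

On the integers, $\nabla^{p+1}\psi$ vanishes outside $\{1,\dots,p\}$ and equals 1 at 1. Since $b_h-a(S)\equiv1\pmod{p+1}$, it follows that
$$p!\,\nabla^{p+1}\Phi(b_h)=(-1)^h\,\bigl|\{S:\ c(S)=t,\ |S|=h\}\bigr|.$$
Thus polynomially many volume approximations, each with $L=O(p)$ and $\ell=O(p^2)$, decide the instance. Theorem 2.1 now gives the result. □

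The 0-1 points of $K$ behave quite differently. There are at most $2^n$ of them, so $n+2$ bits of accuracy give their exact number, and two such counts decide Subset Sum. Under ETH, a deterministic scheme for counting these points which is polynomial in $L$ must therefore take time $\varepsilon^{-\Omega(1)}$ in the worst case. By Theorem 6.1, the volume of the same polytope can be approximated in time $\varepsilon^{-o(1)}L^{O(1)}$.
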